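# On the largest gain of rank inequalities in graphs with a given number of maximal cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coniglio and Gualandi proposed two ways of strengthening the clique relaxation of the maximum stable set problem: rank inequalities with a right-hand side of at most $k$, and rounded fractional rank inequalities. They separate the latter with a mixed-integer program that has one column per maximal clique. We determine how much each family can improve the clique bound on graphs with at most $m$ maximal cliques.

Let $\Lambda=\ln m/(\ln\ln m)^2$. The rounded inequalities never gain more than a factor $3/2$. For $k=2$, the largest gain is $(1+o(1))\Lambda$, and this remains true, with the same constant, when the gain is measured against the closure of the rounded inequalities. The largest gain is $\Theta(\Lambda^{k-1})$ for every fixed $k$, and $\Theta(m^{1/3}/\ln^{2/3}m)$ for the whole family of rank inequalities. When $k$ grows with $m$, we determine the logarithm of the largest gain asymptotically, except at the transition $k=\Theta(\sqrt{\ln m})$, where we determine it up to a constant factor.

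**Keywords:** Maximum stable set problem, Rank inequalities, Maximal cliques, Integrality gap, Ramsey graphs

## 1 Introduction

Let $G=(V,E)$ be a graph with stability number $\alpha(G)$, and let $\mathcal K$ be its collection of maximal cliques. Writing $x(U)=\sum_{v\in U}x_v$, the clique relaxation of the maximum stable set problem is

$$QSTAB(G)=\{x\in\mathbb R^V_+ : x(C)\le 1\ \ \forall C\in\mathcal K\}.$$

We denote the maximum of $x(V)$ over this polytope by $\alpha^*(G)$. The *Rank Inequalities* (RIs) of Chvátal [Chv75] are

$$x(U)\le\alpha(G[U])\qquad\forall U\subseteq V.$$

Coniglio and Gualandi [CG14] give exact separation methods for two related families. The first consists of the RIs with a right-hand side of at most $k$. We call their closure $RSTAB_k(G)$, and allow $k=\infty$. The second consists of the *Rounded Fractional Rank Inequalities* (RFRIs)

$$x(U)\le\lfloor\alpha^*(G[U])\rfloor\qquad\forall U\subseteq V,$$

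whose closure we call $RF(G)$. Their separation program for RFRIs has a column for each member of $\mathcal K$, and their implementation lists $\mathcal K$ in advance. In their experiments, both families improve considerably on $QSTAB(G)$.

In this paper, we ask how large this improvement can be for a given size of $\mathcal K$. We define the *gains*

$$g_k(m)=\sup\frac{\max\{wx:x\in QSTAB(G)\}}{\max\{wx:x\in RSTAB_k(G)\}},\qquad f_k(m)=\sup\frac{\max\{wx:x\in RF(G)\}}{\max\{wx:x\in RSTAB_k(G)\}},$$

where the suprema range over graphs with $|\mathcal K|\le m$ and nonzero weights $w\ge0$. Thus $f_k(m)$ measures what can be lost by using RFRIs in place of RIs. Throughout, $\Lambda=\ln m/(\ln\ln m)^2$. Our results, for $m\to\infty$, are collected in Table 1.

| Bound $k$ on the right-hand side | Gain $g_k(m)$, and also $f_k(m)$ |
|---|---|
| $k=2$ | $(1+o(1))\Lambda$ |
| $k\ge3$ fixed | $\Theta(\Lambda^{k-1})$ |
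| $k\to\infty$, $k=o(\sqrt{\ln m})$ | $\exp\big((1+o(1))\,k\ln(\ln m/k^2)\big)$ |
| $k=\Theta(\sqrt{\ln m})$ | $\exp(\Theta(\sqrt{\ln m}))$ |
| $k/\sqrt{\ln m}\to\infty$, $k=m^{o(1)}$ | $\exp\big((1+o(1))\sqrt{\ln m\cdot\ln(k^2/\ln m)}\big)$ |
| $k=\lfloor m^\kappa\rfloor$, $\kappa>0$ fixed | $m^{\varphi(\kappa)+o(1)}$ |
| $k=\infty$ | $\Theta(m^{1/3}/\ln^{2/3}m)$ |

Table 1: The largest gain of RIs. Here $\varphi(\kappa)$ is the minimum of $1/j+\kappa(j-3)/2$ over integers $j\ge3$.

Section 2 discusses earlier work, and Section 3 reduces the question to an extremal one. Section 4 contains the upper bounds. Section 5 gives matching constructions and establishes the table, apart from the constant for $k=2$ (Theorem 5.4). That constant is obtained in Section 6 (Theorem 6.7), from graphs on which one RI attains the largest possible gain while all RFRIs together gain asymptotically nothing. Section 7 concludes.

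## 2 Related work

The separation of RIs with a small right-hand side is developed further in [CG17, CG22]. Chvátal, Cook and Hartmann [CCH89] used Ramsey graphs to show that an RI with right-hand side 2 can need logarithmically many rounds of Chvátal-Gomory cuts. Proposition 3.2 below is their scaling argument for a single round. We know of no earlier determination of $g_k(m)$ or $f_k(m)$.

For set packing problems with $m$ constraints and unit weights, the integrality gap is at most $\sqrt m$ [AEL88]. For triangle-free graphs with $m$ edges, the largest chromatic number has order $m^{1/3}/\ln^{2/3}m$ [GT00]. The last row of Table 1 shows that the latter order bounds the gap of the clique relaxation in every graph, with maximal cliques in place of edges.

Graphs with $\alpha(G)\le2$ are complements of triangle-free graphs. Davies, Jenssen, Perkins and Roberts [DJPR18] bound the number of stable sets of a triangle-free graph from below by means of the hard-core model. Section 4.1 adapts their method, in the Poisson form of [JJP19] and allowing sparse neighborhoods as in [DJKP18].

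In the other direction, Hefty, Horn, King and Pfender [HHKP25] construct triangle-free graphs on $n$ vertices with stability number at most $(1+o(1))\sqrt{n\ln n}$. Counting all vertex sets up to that size gives $g_2(m)\ge(1/4-o(1))\Lambda$. To close the remaining factor 4, Section 6 uses a denser version of their construction, with independent labels as in [KSSW25], and a new analysis. By comparison, the constant of the Ramsey number $R(3,t)$ is, to our knowledge, still known only within a factor 2.

For $k\ge3$, we use the two projective constructions in Bradač's paper on off-diagonal Ramsey numbers [Bra26], which builds on [AR05, MV24]. The constructions and counting arguments of Section 5.1 come from that paper. We repeat them because we need to count cliques of all sizes and to track the dependence on $k$.

Besides standard probabilistic estimates and the expander mixing lemma, we use three published results.

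* **[MS65]** For $x\ge0$, we have $\sum_{v}x_v\,x(N[v])\ge x(V)^2/\alpha(G)$, where $N[v]$ is the closed neighborhood of $v$.
* **[AKS80]** A triangle-free graph with $n$ vertices and average degree at most $d$, where $d\ge2$, has stability number $\Omega(n\ln d/d)$.
* **[Kim95]** For all large $n$, there is a triangle-free graph with $n$ vertices and stability number $O(\sqrt{n\ln n})$.

## 3 Preliminaries: on the gain of rank inequalities

Each maximal clique of $G[U]$ is the intersection of $U$ with a maximal clique of $G$. Passing to an induced subgraph therefore never increases $|\mathcal K|$.

**Lemma 3.1.** *The gain $g_k(m)$ is the supremum of $\alpha^*(G)/\alpha(G)$ over graphs with $\alpha(G)\le k$ and $|\mathcal K|\le m$.*

*Proof.* Call this supremum $g$. If $\alpha(G)\le k$, the maximum of $x(V)$ over $RSTAB_k(G)$ is $\alpha(G)$. Hence $g_k(m)\ge g$.

Conversely, let $G$ be any graph with $|\mathcal K|\le m$ and let $x\in QSTAB(G)$. Whenever $\alpha(G[U])\le k$, we have $x(U)\le\alpha^*(G[U])\le g\,\alpha(G[U])$. Thus $x/g\in RSTAB_k(G)$. ∎

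Let $a_k(m)$ be the supremum of $\alpha^*(G)$ over the same graphs. Then $a_1(m)=1$ and $a_k(m)/k\le g_k(m)\le a_k(m)$.

**Proposition 3.2.** *Every graph satisfies $\frac23QSTAB(G)\subseteq RF(G)\subseteq QSTAB(G)$, and the constant $\frac23$ is best possible. In particular, $\frac23g_k(m)\le f_k(m)\le g_k(m)$.*

*Proof.* If $U$ is a clique, its RFRI is the clique inequality. Otherwise $\alpha^*(G[U])\ge2$, and $\lfloor a\rfloor\ge2a/3$ for all $a\ge2$. For tightness, the antiweb $\bar W(3q-1,q)$ has $\alpha^*=3-1/q$ (see the proof of [CG14, Proposition 4.11]), and its RFRI gives the bound 2. ∎

## 4 Upper bounds on the gain

### 4.1 A fixed right-hand side

Let $H$ be a graph on $V$, let $x\in\mathbb R^V_+$ with $X=x(V)>0$, and let $\lambda>0$. Choose a random vector $z\in\mathbb Z_+^V$ whose support is stable in $H$, with probability proportional to $\prod_v(\lambda x_v)^{z_v}/z_v!$. Let $Z(\lambda)$ be the normalizing constant and put $\mu(\lambda)=\mathbb E\,z(V)=\lambda Z'(\lambda)/Z(\lambda)$. We write $W$ for the inverse of $y\mapsto ye^y$ on $\mathbb R_+$. Neighborhoods in this subsection refer to $H$.

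**Lemma 4.1.** *Suppose that $x(N(v))\le D$ for every vertex, where $D>0$, and that $x(N(u)\cap N(v))\le D'$ for every edge $uv$. Then $\mu(\lambda)\ge e^{-\lambda D'}(X/D)\,W(\lambda D)$.*

*Proof.* Condition on the values of $z$ outside a set $B$. Let $T$ consist of the vertices of $B$ with no neighbor in $\operatorname{supp}(z)\setminus B$. Then $z$ vanishes on $B\setminus T$ and follows the same model on $H[T]$, whose normalizing constant is at most $e^{\lambda x(T)}$.

Apply this first to $B=\{v\}$ and then to $B=N(v)$, calling the latter random set $T_v$. We obtain

$$\mathbb E z_v=\lambda x_v\Pr[z(N(v))=0]\ge\lambda x_v\,\mathbb E e^{-\lambda x(T_v)}\ge\lambda x_ve^{-\lambda x(N(v))}.\tag{1}$$

Put $\tau=X^{-1}\sum_vx_v\lambda\,\mathbb E x(T_v)$ and $\beta=e^{\lambda D'}$. By (1) and Jensen's inequality, $\mu\ge\lambda Xe^{-\tau}$.

Applying the last bound of (1) inside $H[T_v]$ gives $\mathbb Ez(N(v))\ge\lambda\,\mathbb Ex(T_v)/\beta$. Therefore

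$$X\tau/\beta\le\sum_vx_v\,\mathbb Ez(N(v))=\sum_ux(N(u))\,\mathbb Ez_u\le D\mu.$$

So $y=\beta D\mu/X$ satisfies $y\ge\tau$ and $y\ge\lambda De^{-\tau}$. It follows that $ye^y\ge\lambda D$. ∎

**Proposition 4.2.** *If $\alpha(G)\le2$ and $|\mathcal K|\le m$, then $\ln m\ge\frac12\alpha^*(G)\ln^2\alpha^*(G)$. For every fixed $k\ge2$, we have $a_k(m)=O(\Lambda^{k-1})$.*

*Proof.* Suppose that $\alpha(G)\le k$ and $|\mathcal K|\le m$. Take $H=\bar G$ and $x\in QSTAB(G)$ with $X=\alpha^*(G)$. We may assume $X>1$. Lemma 4.1 applies with any $D\ge a_{k-1}(m)$ and $D'\ge a_{k-2}(m)$, where $a_0(m)=0$.

The support of $z$ lies in a maximal clique of $G$, so $Z(\lambda)\le\sum_{C\in\mathcal K}e^{\lambda x(C)}\le me^\lambda$. Integrating the bound of the lemma gives

$$\ln m+\lambda\ge\int_0^\lambda\frac{\mu(s)}s\,ds\ge e^{-\lambda D'}\frac XD\Big(W(\lambda D)+\tfrac12W(\lambda D)^2\Big).\tag{2}$$

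For $k=2$, take $D=1$, $D'=0$ and $\lambda=X\ln X$. Then $W(\lambda)=\ln X$, and (2) is the first claim. In particular, $a_2(m)\le(2+o(1))\Lambda$.

For $k\ge3$, induction lets us take $D=C\Lambda^{k-2}$ and $D'=C\Lambda^{k-3}$ for a constant $C\ge1$. With $\lambda=1/D'$, inequality (2) gives $\ln m+1\ge XW(\Lambda)^2/(2eD)$. Since $W(\Lambda)\sim\ln\ln m$, we get $X=O(D\Lambda)$. ∎

### 4.2 A growing right-hand side

The next bound follows the neighborhood recursion of Erdős and Szekeres [ES35], with the number of maximal cliques in place of the clique number. Neighborhoods now refer to $G$.

**Proposition 4.3.** *For all integers $k,m\ge1$ and all $0<p<1$,*

$$\ln a_k(m)\le(k-1)\ln\frac1p+\sqrt{2\ln m\cdot\ln\frac1{1-p}}.$$

*Proof.* We use induction on $k+m$. Let $\alpha(G)\le k$, $|\mathcal K|\le m$ and $x\in QSTAB(G)$. Put $X=x(V)$, $b=-\ln(1-p)$ and $u=\ln X+(k-1)\ln p$. We must show $u\le\sqrt{2b\ln m}$. We may assume $u>0$, so that $X>1$ and $k\ge2$.

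Let $m_v$ be the number of maximal cliques containing $v$. Since $\sum_vx_vm_v=\sum_Cx(C)\le m$, some $v$ has $m_v\le m/X$. In particular, $0\le\ln m_v\le\ln m-u$.

The set $V\setminus N[v]$ has stability number at most $k-1$. If its weight is at least $pX$, induction gives the claim.

Otherwise $x(N[v])\ge(1-p)X$. The graph $G[N[v]]$ has $m_v<m$ maximal cliques, so induction gives $u-b\le\sqrt{2b(\ln m-u)}$. If $u\ge b$, squaring gives $u^2+b^2\le2b\ln m$. If $u<b$, then $u^2\le b\ln m$, because $u\le\ln m$. ∎

For larger right-hand sides, we use a weighted clique count in the manner of Moon and Moser [MM62].

**Proposition 4.4.** *If $|\mathcal K|\le m$, then $\alpha^*(G)\le m^{1/j}\alpha(G)^{(j-1)/2}$ for every integer $j\ge1$. Moreover, $\alpha^*(G)/\alpha(G)=O(m^{1/3}/\ln^{2/3}m)$.*

*Proof.* Write $\alpha=\alpha(G)$ and take $x\in QSTAB(G)$ with $X=x(V)=\alpha^*(G)$. Let $C_j(A)$ be the sum of $x_{v_1}\cdots x_{v_j}$ over the tuples in $A^j$ whose entries form a clique, with repetitions allowed. Then

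$$C_j(V)\le\sum_{C\in\mathcal K}x(C)^j\le m,\qquad C_j(A)=\sum_{v\in A}x_v\,C_{j-1}(A\cap N[v]).$$

By induction on $j$, Jensen's inequality and [MS65],

$$C_j(A)\ge\alpha^{-\binom{j-1}2}\sum_{v\in A}x_v\,x(A\cap N[v])^{j-1}\ge x(A)^j\alpha^{-\binom j2}.$$

This proves the first claim.

For the second, put $g=X/\alpha$ and $D=C_2(V)/X\ge g$. The same computation gives

$$m\ge C_3(V)\ge\alpha^{-1}\sum_vx_v\,x(N[v])^2\ge gD^2.\tag{3}$$

We may assume $g\ge m^{1/3}/\ln m$. The first claim with $j=4$ then gives $\alpha\ge m^{1/6}/\ln^2m$. Put $\rho=\sqrt{X/m}\le1$. For large $m$, we have $\rho D\ge\sqrt{\alpha g^3/m}\ge m^{1/13}$.

Keep each vertex $v$ independently with probability $\rho x_v$. Let $n_1,n_2,n_3$ be the numbers of vertices, edges and triangles in the sample. Then $\mathbb En_1=\rho X$, $\mathbb En_2\le\rho^2XD/2$ and $\mathbb En_3\le\rho^3m/6=\rho X/6$. Some outcome therefore satisfies

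$$n_1-n_3\ge\rho X/3+n_2/(\rho D).$$

Deleting a vertex from each triangle leaves a triangle-free induced subgraph with at least $\rho X/3$ vertices and average degree at most $2\rho D$. By [AKS80], $\alpha=\Omega(X\ln m/D)$, that is, $D=\Omega(g\ln m)$. Now (3) gives $g^3\ln^2m=O(m)$. ∎

## 5 Lower bounds on the gain

### 5.1 Projective constructions

Let $\Phi$ be a finite set with a binary relation $\to$. A sequence $\phi_1,\phi_2,\dots$ in $\Phi$ is a *chain* if $\phi_i\to\phi_j$ for all $i<j$. It is *free* if $\phi_i\to\phi_j$ for no $i<j$.

**Lemma 5.1.** *Suppose that there is no chain of length $k+1$. For each free sequence, declare at most $h$ of its free one-term extensions exceptional, where $h\ge1$. Suppose that every free sequence is built with at most $\tau$ nonexceptional steps. If $B\ge\max\{1,\tau\ln|\Phi|\}$ and $m\ge e^{4B}$, then $a_k(m)\ge|\Phi|/(16h)$.*

*Proof.* We may assume $|\Phi|\ge16h$. Draw $n=\lfloor B|\Phi|/(2h)\rfloor$ independent uniform elements $\phi_1,\dots,\phi_n$. Join $i<j$ in $G$ unless $\phi_i\to\phi_j$. Then $\alpha(G)\le k$, and the cliques of $G$ are the free subsequences.

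There are at most $2^jh^j|\Phi|^\tau$ free sequences of length $j$. Summing over all cliques $C$,

$$\mathbb E\sum_Ce^{|C|}\le e^B\sum_{j\ge0}\frac1{j!}\Big(\frac{2ehn}{|\Phi|}\Big)^j\le e^{4B}.$$

Some outcome thus has at most $e^{4B}$ cliques, each of size at most $4B$. It satisfies $\alpha^*(G)\ge n/(4B)\ge|\Phi|/(16h)$. ∎

Consider the projective space of dimension $d\ge2$ over $\mathbb F_q$. It has $\nu\in[q^d,2q^d]$ points and as many hyperplanes. Its incidence matrix has density $\delta\in[1/(2q),1/q]$, and its nontrivial singular values equal $q^{(d-1)/2}$. By the expander mixing lemma, the number $I(\mathcal A,\mathcal Y)$ of incidences between a point set $\mathcal A$ and a hyperplane set $\mathcal Y$ satisfies

$$\big|I(\mathcal A,\mathcal Y)-\delta|\mathcal A||\mathcal Y|\big|\le\sqrt{q^{d-1}|\mathcal A||\mathcal Y|}.\tag{4}$$

Call a point *poor* for $\mathcal Y$ if it lies on at most $|\mathcal Y|/(4q)$ members of $\mathcal Y$. By (4), the set $\mathcal A$ of poor points satisfies

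$$|\mathcal A||\mathcal Y|\le16q^{d+1}.\tag{5}$$

**Proposition 5.2.** *There is an absolute constant $C$ such that, for every prime $q$ and every $k\ge3$:*

*(i) if $\ln m\ge Ck^2q\ln^2q$, then $a_k(m)\ge q^{k-2}/C$;*

*(ii) if $\ln m\ge Ck^4q\ln^2q$, then $a_k(m)\ge q^{k-1}/(Ck)$.*

*Proof.* (i) Take $d=k-1$. Let $\Phi$ consist of the point-hyperplane pairs $(P,Q)$ with $P\notin Q$, and put $(P,Q)\to(P',Q')$ if $P\in Q'$. The points of a chain are linearly independent, so chains have length at most $k$.

Given a free sequence, let $\mathcal Y$ be the set of hyperplanes containing none of its points. Every free extension $(P,Q)$ has $Q\in\mathcal Y$. Declare it exceptional if $P$ is poor for $\mathcal Y$. By (5), we can take $h=16q^k$.

A nonexceptional step multiplies the size of the nonempty set $\mathcal Y$ by at most $1-1/(4q)$. We can therefore take $\tau=1+4q\ln\nu$. Since $q^{2k-2}/2\le|\Phi|\le\nu^2$, Lemma 5.1 gives the claim.

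(ii) Take $d=k$. Let $\Phi$ consist of the pairs with $P\in Q$, and put $(P,Q)\to(P',Q')$ if $P\in Q'$ and $P'\notin Q$. In a chain, $Q_{j-1}$ contains $P_1,\dots,P_{j-1}$ but not $P_j$. The points are thus independent, and they all lie on the last hyperplane. So chains have length at most $k$.

Given a free sequence $(P_i,Q_i)$ and a hyperplane $Y$, let $F(Y)$ be the intersection of those $Q_i$ for which $P_i\in Y$. Let $\mathcal Y_r$ be the set of $Y$ for which $F(Y)$ has codimension $r$. A free extension $(P,Q)$ has $P\in F(Q)$, so $Q\in\mathcal Y_r$ for some $r\le k$.

For each $r$, fix $s\le r$ maximizing $|\mathcal Y_s|$. Declare an extension with $Q\in\mathcal Y_r$ exceptional in either of two cases.

* *$P$ is poor for $\mathcal Y_s$.* By (4), (5) and $|\mathcal Y_r|\le|\mathcal Y_s|$, there are at most $20q^k$ such extensions.
* *$Q$ contains $F(Y)$ for at least $|\mathcal Y_s|/(8q)$ members $Y$ of $\mathcal Y_s$.* Each such $F(Y)$ lies in at most $2q^{s-1}$ hyperplanes, so there are at most $16q^s$ choices of $Q$. Each allows at most $2q^{k-r}$ points $P$, giving at most $32q^k$ extensions.

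We can therefore take $h=52(k+1)q^k$.

In a nonexceptional step, at least $|\mathcal Y_s|/(8q)$ members $Y$ of $\mathcal Y_s$ have $P\in Y$ and $F(Y)\not\subseteq Q$. Their codimension increases. The set $\mathcal Y_0\cup\dots\cup\mathcal Y_s$ never grows, and in this step it loses at least a fraction $1/(8(k+1)q)$ of its members. Summing over $s$ gives $\tau=O(k^2q\ln\nu)$. Since $q^{2k-1}\le|\Phi|\le\nu^2$, Lemma 5.1 gives the claim. ∎

### 5.2 Random graphs and the resulting asymptotics

**Lemma 5.3.** *Let $n\ge2$ and $p=4\ln n/k\le1$. If $n^jp^{\binom j2}\le m/10$ for all $j\ge0$, then $g_k(m)\ge n/(k\log_2m)$.*

*Proof.* In $G(n,p)$, the expected number of cliques is at most $em/10$. The expected number of stable sets of size $k+1$ is at most $(ne^{-pk/2})^{k+1}\le1/4$. Hence some outcome has $\alpha(G)\le k$ and at most $m$ cliques. Its clique number is at most $\log_2m$, so $\alpha^*(G)\ge n/\log_2m$. ∎

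**Theorem 5.4.** *Let $m\to\infty$ and $R=k^2/\ln m$. The following hold for $g_k(m)$, and equally for $f_k(m)$.*

*(a) If $k\ge3$ is fixed, then $g_k(m)=\Theta(\Lambda^{k-1})$.*

*(b) If $k\to\infty$ and $R\to0$, then $\ln g_k(m)\sim k\ln(1/R)$.*

*(c) If $R=\Theta(1)$, then $\ln g_k(m)=\Theta(\sqrt{\ln m})$.*

*(d) If $R\to\infty$ and $k=m^{o(1)}$, then $\ln g_k(m)\sim\sqrt{\ln m\cdot\ln R}$.*

*(e) If $k=\lfloor m^\kappa\rfloor$ for a fixed $\kappa>0$, then $g_k(m)=m^{\varphi(\kappa)+o(1)}$.*

*(f) $g_\infty(m)=\Theta(m^{1/3}/\ln^{2/3}m)$.*

*Proof.* By Proposition 3.2, it suffices to treat $g_k$. Primes of the required orders exist by Bertrand's postulate. Below, $\varepsilon>0$ is an arbitrarily small constant.

(a) Use Proposition 4.2, and Proposition 5.2(ii) with $q=\Theta(\Lambda)$.

(b) Proposition 4.3 with $p=R$ gives $\ln g_k(m)\le k\ln(1/R)+O(k)$. Proposition 5.2(i) with $q=\Theta(R^{-1}/\ln^2R)$ gives $\ln g_k(m)\ge(k-2)\ln q-\ln(Ck)\sim k\ln(1/R)$.

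(c) Use Proposition 4.3 with $p=1/2$. For the lower bound, use Proposition 5.2(i) with $q=2$ and a small constant multiple of $\sqrt{\ln m}$ in place of $k$. This suffices because $g_k$ is nondecreasing in $k$.

(d) Proposition 4.3 with $p=1-R^{-1/2}$ gives $\ln g_k(m)\le\sqrt{\ln m\ln R}+O(\sqrt{\ln m})$.

In Lemma 5.3, take $n=\lfloor\exp((1-\varepsilon)\sqrt{\ln m\ln R})\rfloor$. Then $b=\ln(1/p)\sim\frac12\ln R$, which is $o(\ln n)$. For every $j$,

$$j\ln n-b\binom j2\le\frac{(\ln n+b/2)^2}{2b}=\big((1-\varepsilon)^2+o(1)\big)\ln m.$$

The lemma thus applies, and $k\log_2m=n^{o(1)}$.

(e) The upper bound follows from Lemma 3.1 and Proposition 4.4. For the lower bound we may assume $\kappa\le1/6$, since $\varphi(\kappa)=1/3$ for $\kappa\ge1/6$. Then $\varphi(\kappa)+\kappa\le1/j+\kappa(j-1)/2$ for all $j\ge1$.

Take $n=\lfloor m^{\varphi(\kappa)+\kappa-\varepsilon}\rfloor$ in Lemma 5.3, so that $p=m^{-\kappa+o(1)}$. The quantity $n^jp^{\binom j2}$ is at most $m^{1-\varepsilon+o(1)}$ for $j\le1+4/\kappa$, and at most 1 for larger $j$. The lemma gives $g_k(m)\ge m^{\varphi(\kappa)-\varepsilon-o(1)}$.

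(f) The upper bound follows from Lemma 3.1 and Proposition 4.4. The graph of [Kim95] has $\alpha^*(G)\ge n/2$ and maximum degree at most $\alpha(G)$. It therefore has $O(n^{3/2}\ln^{1/2}n)$ maximal cliques and ratio $\alpha^*(G)/\alpha(G)=\Omega(\sqrt{n/\ln n})$. Take $n=\Theta(m^{2/3}/\ln^{1/3}m)$. ∎

## 6 The exact constant for right-hand side two

We now construct a triangle-free graph $H$ whose complement asymptotically attains the first bound of Proposition 4.2. Stable sets in this section are those of $H$.

### 6.1 The construction

Fix $0<\gamma<1/10$, let the integer $t$ tend to infinity, and put

$$L=\lfloor t^{2-\gamma}\rfloor,\qquad p=\frac1{2t},\qquad\Delta=\lfloor t\ln^{3/2}t\rfloor,\qquad n=t\Delta,\qquad s=\lceil8t\ln t\rceil.$$

Implicit constants may depend on $\gamma$. We write w.h.p. for "with probability tending to 1".

Let $\Gamma$ be the disjoint union of two independent copies of $G(L,p)$. We call the two copies *sides* and their vertices *labels*. Each vertex of $V=\{1,\dots,n\}$ receives one uniform label from each side, all independently.

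The *star* of a label $z$ is the set of vertices of $V$ that carry a neighbor of $z$. A pair of vertices is *blocked* if they share a label or lie in a common star. Two vertices are adjacent in $H$ if they are not blocked and their labels are adjacent on at least one side.

The graph $H$ is triangle-free. Indeed, two edges $uv$ and $uw$ of a triangle would come from the same side. Then $v$ and $w$ would lie in the star of a label of $u$, and so be blocked.

**Lemma 6.1.** *For every fixed $h$, the following hold w.h.p.*

1. *Every label is carried by at most $t^{2\gamma}$ vertices, and every star has at most $(1/2+o(1))\Delta$ vertices.*
2. *Two distinct labels have at most $c=\lceil5/\gamma\rceil$ common neighbors, and their stars share at most $\sqrt t$ vertices.*
3. *At most four vertices in a star of one side carry the same label of the other side.*
4. *Every set of $j\le t\ln^2t$ vertices carries at least $j/4$ distinct labels on some side.*
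5. *Among any $h$ labels, at most $2h/\gamma$ pairs can be assigned distinct common neighbors outside these $h$ labels.*

*Proof.* By Chernoff's bound, all degrees of $\Gamma$ are $(1+o(1))Lp$. Given this, a label is carried by $t^{\gamma+o(1)}$ vertices in expectation, and a star has expected size $(1/2+o(1))\Delta$. Two stars of different sides have expected intersection $O(\ln^{3/2}t)$. Chernoff's bound now gives property 1, and property 2 for different sides.

Two labels of one side have $c$ common neighbors with probability at most $(Lp^2)^c\le t^{-5}$, and there are at most $t^4$ pairs. Their stars therefore share at most $ct^{2\gamma}\le\sqrt t$ vertices.

Property 3 fails with probability at most $2L^2(2pn/L)^5=o(1)$. Property 4 fails for a given $j$ with probability at most

$$\Big(\frac{en}j\Big)^j\Big(\frac{4eL}j\Big)^{j/2}\Big(\frac jL\Big)^{2j}=\big(O(nj^{1/2}L^{-3/2})\big)^j\le t^{-j/4}.$$

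Property 5 fails with probability $O\big(L^h(Lp^2)^{2h/\gamma}\big)=o(1)$. ∎

**Lemma 6.2.** *For every $\eta>0$, there is $\theta\in(0,1)$ such that w.h.p. the following holds for every $S\subseteq V$ with $|S|\ge t$. At most $\eta|S|^2$ pairs of $S$ share a label or lie in a common star that contains at most $\theta|S|$ vertices of $S$.*

*Proof.* Assume the properties of Lemma 6.1, and fix $S$ and a side. Call a label *light* if its star contains at most $\theta|S|$ vertices of $S$. Draw $h$ independent uniform vertices of $S$, and let $z_1,\dots,z_h$ be their labels on this side.

Call the draw *degenerate* if two of these labels coincide, or if a light common neighbor of two of them is equal or adjacent to a third. Each label is drawn with probability at most $t^{2\gamma-1}$. By property 2, the draw is degenerate with probability at most $h^3c\theta+o(1)$.

In a nondegenerate draw, light common neighbors of different pairs are distinct and lie outside the draw. By property 5, at most $2h/\gamma$ pairs have one. Hence $z_1$ and $z_2$ coincide or have a light common neighbor with probability at most

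$$\frac4{\gamma(h-1)}+h^3c\theta+o(1).$$

Choose $h$ and then $\theta$ to make this less than $\eta$. Each side then contributes at most $\eta|S|^2/2$ unordered pairs. ∎

The next lemma controls the dependence between edges and blocked pairs. It is in the spirit of Krivelevich's deletion argument [Kri95].

**Lemma 6.3.** *There is $\eta=\eta(\gamma)>0$ with the following property. Fix the labels of all vertices. Let $\mathcal P$ be a set of $M\ge1$ pairs of distinct labels, each pair within one side. For each $b\in\mathcal P$, let $\phi(b)$ be a pair of vertices whose labels on that side form $b$. The probability that no $\phi(b)$ is an edge of $H$, while $\phi(b)$ is blocked for at most $4\eta M$ elements $b$, is at most $2e^{-(1-\gamma)pM}$.*

*Proof.* Let $\mathcal B(\Gamma)$ be the set of $b$ for which $\phi(b)$ is blocked. It can only grow when edges are added to $\Gamma$. Each $b\in\mathcal B(\Gamma)$ has a *witness*: a set of at most two edges of $\Gamma$, different from $b$, whose presence forces $\phi(b)$ to be blocked. On the event in question, $\mathcal E=\mathcal P\cap E(\Gamma)$ is contained in $\mathcal B(\Gamma)$.

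Choose $\xi\in(0,1)$ with $\xi\ln(e/\xi)\le\gamma$. Chernoff's bound gives $\Pr[|\mathcal E|\le\xi pM]\le e^{-(1-\gamma)pM}$.

Suppose that the event holds and $|\mathcal E|>\xi pM$. Select each member of $\mathcal E$ independently with probability $1/3$, and retain it if no edge of its witness is selected. Each member is retained with probability at least $4/27>1/7$. So there is $F\subseteq\mathcal E$ of size $\ell=\lceil\xi pM/7\rceil$ with $F\subseteq\mathcal B(\Gamma-F)$.

The graph $\Gamma'=\Gamma-F$ has $|\mathcal B(\Gamma')|\le4\eta M$. It thus arises in this way from at most $\binom{\lfloor4\eta M\rfloor}{\ell}$ graphs $\Gamma$, each of probability at most $(2p)^\ell\Pr[\Gamma']$. Summing over $\Gamma'$ bounds the probability of this case by

$$(8e\eta pM/\ell)^\ell\le(56e\eta/\xi)^\ell.$$

This is at most $e^{-pM}$ when $56e\eta/\xi\le e^{-7/\xi}$. ∎

We fix this $\eta$ and the corresponding $\theta$ from Lemma 6.2.

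### 6.2 The stable sets of the construction

**Lemma 6.4.** *The following hold w.h.p.*

*(i) No stable set of size $j\in[4s,t\ln^2t]$ meets every star in at most $\theta j/4$ vertices.*

*(ii) If $A$ and $B$ lie in the stars of two distinct labels of one side, and $|A|,|B|\ge9s$, then an edge of $H$ joins $A$ to $B$.*

*(iii) At most $\exp((1/2+\gamma)t\ln^2t)$ stable sets have no repeated label and meet every star in at most $\theta t$ vertices.*

*Proof.* In each part, Lemmas 6.1 and 6.2 reduce the claim to configurations with few blocked pairs. We count those by Lemma 6.3, with the labels fixed. Note that $\binom nj\le t^{(1+o(1))j}$ for $j\ge t$.

(i) By property 4, such a set contains $i\ge j/4\ge s$ vertices with distinct labels on one side. Every star contains at most $\theta i$ of them, so at most $\eta i^2\le4\eta\binom i2$ of their pairs are blocked. By Lemma 6.3 with $M=\binom i2$, the expected number of stable sets with these two properties is at most

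$$\sum_{i\ge s}2\,t^{(1+o(1))i}e^{-(1-\gamma)p\binom i2}\le\sum_{i\ge s}t^{-i/2}=o(1).$$

(ii) Discard the at most $\sqrt t$ vertices common to the two stars. By property 3, we can greedily choose $s$-sets $A'\subseteq A$ and $B'\subseteq B$ whose $2s$ labels on the other side are distinct.

Neither of the two stars contains a pair from $A'\times B'$. Every other star meets $A'\cup B'$ in at most $2\sqrt t$ vertices. Hence at most $4\eta s^2$ of these pairs are blocked. By Lemma 6.3 with $M=s^2$, the expected number of such $(A',B')$ with no edge between them is at most $4t^{(2+o(1))s}e^{-(1-\gamma)ps^2}=o(1)$.

(iii) There are $\exp(O(t\ln t))$ sets of size less than $t$. A set of size $j\ge t$ as in the statement has at most $\eta j^2$ blocked pairs. Apply Lemma 6.3 to its label pairs on both sides, so that $M=j(j-1)$. The expected number of stable sets of size at least $t$ with no repeated label and this few blocked pairs is at most

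$$\sum_{j=t}^n2\exp\Big((1+o(1))j\ln t-(1-\gamma)\frac{j(j-1)}{2t}\Big)\le\exp\Big(\frac{1+o(1)}{2(1-\gamma)}\,t\ln^2t\Big).$$

Markov's inequality gives the claim. ∎

**Proposition 6.5.** *W.h.p., every stable set of $H$ is covered by two stars and $O(s)$ further vertices, so that $\alpha(H)\le(1+o(1))\Delta$. Moreover, $H$ has at most $\exp((1/2+66\gamma)t\ln^2t)$ stable sets.*

*Proof.* Let $I$ be stable. By Lemma 6.4(ii), at most one star of each side contains $9s$ or more vertices of $I$. After these stars are removed, fewer than $\lceil36s/\theta\rceil$ vertices remain, by Lemma 6.4(i). Since $s=o(\Delta)$, the first claim follows.

For the count, start again from $I$. Repeatedly remove a star that contains more than $\theta t$ of the remaining vertices. At most $2\Delta/(\theta t)\le\ln^2t$ stars are removed, and the removed part consists of at most $2\Delta$ vertices of their union. The number of possibilities for this part is

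$$\exp\big(O(\ln^3t+\Delta\ln\ln t)\big)=\exp(o(t\ln^2t)).$$

The remainder $S$ has fewer than $4s$ vertices, by Lemma 6.4(i). Let $T$ be a maximal subset of $S$ with no repeated label. Lemma 6.4(iii) bounds the number of possibilities for $T$.

Every vertex of $S$ is among the at most $8st^{2\gamma}$ vertices that carry a label occurring in $T$. Given $T$, there are thus at most

$$(2et^{2\gamma})^{4s}=\exp\big((64\gamma+o(1))t\ln^2t\big)$$

possibilities for $S$. Multiplying the three bounds gives the claim. ∎

### 6.3 Rounded fractional rank inequalities on the construction

Let $G=\bar H$. By Proposition 6.5, $\alpha^*(G)\ge(1-o(1))t$. We show that essentially the same value survives all RFRIs.

**Proposition 6.6.** *For every fixed $0<\varepsilon<1$, w.h.p. the vector $x$ with all entries $(1-\varepsilon)/\Delta$ belongs to $RF(G)$.*

*Proof.* Let $U\ne\emptyset$ and $j=\lfloor\alpha^*(G[U])\rfloor$. Every $U'\subseteq U$ contains a stable set of size at least $|U'|/(j+1)$, because the constant vector $1/\alpha(H[U'])$ on $U'$ satisfies the clique inequalities of $G$. In particular, $|U|\le(j+1)(1+o(1))\Delta$. This gives $x(U)\le j$ when $j\ge2/\varepsilon$, so assume $j<2/\varepsilon$.

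Remove a largest stable set from $U$ a total of $r=\lceil\ln\ln t\rceil$ times. Only $o(\Delta)$ vertices remain. By Proposition 6.5, $U$ is covered by $2r$ stars and $o(\Delta)$ further vertices.

Put $\sigma=9s$ and $a=6j\sigma$. Call one of these stars *heavy* if it contains at least $2a$ vertices of $U$. The other stars cover $O(rs)=o(\Delta)$ vertices of $U$. If each side has at most $j$ heavy stars, then $|U|\le(j+o(1))\Delta$, and so $x(U)\le j$.

It remains to rule out $j+1$ heavy stars on one side. By property 2, they would contain disjoint sets $A_0,\dots,A_j\subseteq U$ of size $a$. By Lemma 6.4(ii), any two $\sigma$-subsets of different $A_i$ are joined by an edge of $H$. We show that this forces $\alpha^*(G[U])\ge j+1$.

As long as some nonempty set $T$ of at most $\sigma$ remaining vertices of some $A_i$ has fewer than $2j|T|$ remaining neighbors in another $A_{i'}$, delete $T$ and charge it to $(i,i')$.

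No pair is ever charged $\sigma$ vertices. Otherwise, consider the first moment at which this happens, say for $(i,i')$. Fewer than $2\sigma$ vertices are charged to this pair, so they have fewer than $4j\sigma$ remaining neighbors in $A_{i'}$. Fewer than $j\sigma$ vertices of $A_{i'}$ have been deleted, and fewer than $\sigma$ have no neighbor among the charged vertices. This gives $a<(5j+1)\sigma$, a contradiction.

The process therefore ends with sets $A_i'$ of size at least $a/2$. Let $y$ equal $1/|A_i'|$ on each $A'_i$ and 0 elsewhere, so that $y(U)=j+1$.

Let $I$ be stable. Suppose that its largest intersection with these sets is with $A'_0$, and let $b$ be the size of the second largest. Then $b<\sigma$, so those $b$ vertices have at least $2jb$ neighbors in $A'_0$. None of these neighbors is in $I$. Hence

$$y(I)\le1-\frac{2jb}a+j\cdot\frac{2b}a=1.$$

Thus $y\in QSTAB(G[U])$, contradicting the definition of $j$. ∎

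**Theorem 6.7.** *As $m\to\infty$, both $g_2(m)$ and $f_2(m)$ equal $(1+o(1))\ln m/(\ln\ln m)^2$.*

*Proof.* Lemma 3.1 and Propositions 3.2 and 4.2 give $f_2(m)\le g_2(m)\le(1+o(1))\Lambda$.

For the lower bound, let $t$ be the largest integer with $(1/2+66\gamma)t\ln^2t\le\ln m$. Then $t\sim2\Lambda/(1+132\gamma)$. By Proposition 6.5, the graph $G=\bar H$ has at most $m$ cliques. Since $H$ is triangle-free, $x(V)\le2$ holds on $RSTAB_2(G)$. By Proposition 6.6, $RF(G)$ contains a point with $x(V)=(1-\varepsilon)t$.

Hence $f_2(m)\ge(1-\varepsilon)t/2$. Letting $\gamma$ and $\varepsilon$ tend to 0 completes the proof. ∎

## 7 Concluding remarks

We have bounded what any separation method for the two families of [CG14] can achieve on graphs with $m$ maximal cliques. Replacing a vertex by a clique of copies changes neither $|\mathcal K|$, $\alpha(G)$ nor $\alpha^*(G)$. The bounds on $g_k(m)$ are therefore also tight for graphs with more vertices than maximal cliques. They are worst-case statements and do not predict the gain on a particular instance.

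A fixed right-hand side can gain an unbounded factor over RFRIs, but only one that is polylogarithmic in $m$. By Proposition 4.4, a gain of $m^\varepsilon$ needs a right-hand side of $m^{\Omega(\varepsilon^2)}$. By Theorem 5.4(e), the exponent $1/3$ of the whole family is first reached at right-hand side $m^{1/6}$.

We leave open the leading constants of $g_k(m)$ for fixed $k\ge3$ and for $k=\infty$, and that of $\ln g_k(m)$ when $k=\Theta(\sqrt{\ln m})$.
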